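# What Lifetime Predictions Are Worth in Stochastic Virtual Machine Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cloud providers predict the lifetimes of virtual machines (VMs) in order to pack them onto fewer physical machines. We determine what such predictions are worth in the standard large-scale stochastic packing model, which has finitely many VM types, Poisson arrivals at rate proportional to $r$, and no migration. We assume that lifetime hazard rates are bounded above and below, and that the packing linear program has a unique, non-integral dual solution. If a lifetime $L$ is predicted with Gumbel noise of scale $\sigma+\varepsilon L$, the least achievable number of wasted machines is, up to logarithmic factors,
$$(\sigma r)^{1/2}+(\varepsilon r)^{1/3}+r^{1/4}.$$
If a prediction with constant relative noise is reduced to $b$ well-chosen lifetime classes, the optimal exponent is $\frac13+\frac23 4^{-b}$. We also extend the first formula to sinusoidal demand of polynomially small relative amplitude. One family of policies attains all of these bounds. The best earlier guarantee we know of for this model is $O(\sqrt r)$.

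## 1 Introduction

A VM allocator must place each request when it arrives, and a physical machine can be released only after its last VM has left. Small improvements in this task are valuable at cloud scale (Hadary et al., 2020).

Sinclair et al. (2023) model the task as a Markov decision process with exogenous inputs (an Exo-MDP), and train allocators to imitate a planner that sees the whole future. Their theory does not say how closely an online policy can follow that planner once VMs depart. In their experiments the gain over the BestFit heuristic is about 5% in a simulation with known lifetimes, and below 1% on production traces with unknown lifetimes. They list the missing lifetimes as one reason for the difference, and propose lifetime predictions as future work.

This raises a question that comes before the choice of any learning method: *given a lifetime predictor, how well can the best online policy do?* The answer tells us which prediction errors matter, and how much of the planner's advantage is out of reach.

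We answer the question for large systems with Poisson arrivals and finitely many VM types, under the two assumptions of §3.1. The *waste* of a policy is the average number of machines it uses beyond what continual repacking would need. Table 1 gives the optimal waste when demand is constant.

| Information available on arrival | Optimal waste |
|---|---|
| None | $r^{1/2}$ |
| Two noisy lifetime classes | $r^{3/8}$ |
| Three noisy lifetime classes | $r^{11/32}$ |
| Lifetime with constant relative error | $r^{1/3}$ |
| Exact lifetime | $r^{1/4}$ |
| Lifetime $L$ with error of scale $\sigma+\varepsilon L$ | $(\sigma r)^{1/2}+(\varepsilon r)^{1/3}+r^{1/4}$ |

*Table 1: Optimal waste up to logarithmic factors, for the predictors of §3.2. Class thresholds are chosen optimally for each $r$.*

Three conclusions follow.

- **The square-root rate comes from missing information.** It is not forced by the randomness of demand. One noisy bit per VM already lowers the exponent.
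- **Short lifetimes are the ones to predict well.** A fixed additive error, however small, leaves the exponent at $1/2$. A fixed relative error lowers it to $1/3$.
- **Perfect predictions leave a floor of $r^{1/4}$.** An additive error of $r^{-1/2}$ together with a relative error of $r^{-1/4}$ already reaches this floor.

The upper bounds come from a policy we call the *Deadline Ladder*. It splits the fluctuations of the load into time scales, and tracks each scale with machines whose closing times are fixed in advance. The lower bounds compare how often a low-waste policy must close machines with how quickly its information allows it to empty them. Both arguments give general theorems about predictors (Theorems 4 and 5), from which Table 1 follows.

## 2 Related Work

**Stochastic packing with departures.** The model is that of Stolyar (2013), who used exponential lifetimes. Stolyar and Zhong (2013, 2021) and Ghaderi et al. (2014) develop asymptotically optimal policies for it. Hong et al. (2023) obtain an additive gap of $O(\sqrt r)$, in a model that also lets item sizes vary over time. These policies use no predictions of individual lifetimes. Bray (2026) studies the value of lookahead in a different system with departures, the overloaded loss network.

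**Worst-case analysis with lifetimes.** Ren and Tang (2016) and Azar and Vainstein (2019) give competitive ratios when lifetimes are known. Buchbinder et al. (2021) and Liu and Tang (2022) allow predictions, and Lee and Tang (2026) evaluate such algorithms empirically. These guarantees are multiplicative and do not resolve sublinear waste.

**Lifetime-aware systems.** Cortez et al. (2017) predict lifetime classes, and Barbalho et al. (2023) use predictions in a production allocator. Our policy borrows two ideas. Grouping VMs by departure time appears in Ren and Tang (2016). Filling gaps with progressively shorter VMs is the principle of LAVA (Ling et al., 2025). We add a multiscale schedule of deadlines, which adapts the usual dyadic decomposition of a random path, and we prove matching rates.

**Hindsight benchmarks.** Without departures, online policies can follow the hindsight optimum with constant regret for finitely many types (Vera and Banerjee, 2021). More general distributions give a range of rates (Besbes et al., 2022). Those analyses do not cover VM allocation.

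## 3 Problem Setting and Definitions

### 3.1 VM Allocation as an Exo-MDP

There are $d$ VM types and an unlimited supply of identical machines. A machine can hold any *configuration* in a finite set $\mathcal K\subset\mathbb Z_+^d$. This set is downward closed and contains the unit vectors, so it can express any number of resource constraints.

The system starts empty. VMs of type $i$ arrive as independent Poisson processes with rates
$$\lambda_i(t)=\lambda_i\,(r+g\sin t),\qquad 0\le g\le r^{1-\eta}.\tag{1}$$
Here $\lambda_i>0$ and $\eta>0$ are fixed, and $r$ is large. Constant demand is the case $g=0$.

Each VM has a lifetime $L$ and a *signal* $Z$. These pairs are independent across VMs, with law $\mathbb P_i$ for type $i$. A policy observes a VM's type and signal on arrival, and observes departures as they happen. It must place each VM immediately and may never move it. Policies may be randomized.

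The exogenous inputs are the arrivals, signals and departures, and the endogenous state is the placement. In particular, the vector $N(t)$ counting the VMs of each type does not depend on the policy.

**Assumption 1.** Each lifetime distribution has a density $f_i$ whose hazard rate lies between two positive constants.

Exponential distributions and their finite mixtures qualify. The assumption gives exponential tails and an upper bound $f_i\le\bar f$. It also gives a positive lower bound for $f_i$ on $[0,2]$, and for $f_i(x+y)/f_i(x)$ when $0\le y\le1$.

Let $\rho_i=\lambda_i\mathbb E_i[L]$. The fractional number of machines needed for a load $n$ is
$$\mathrm{LP}(n)=\min\Big\{\sum_ky_k:\ \sum_kk\,y_k\ge n,\ y\ge0\Big\}=\max\{w\cdot n:\ w\ge0,\ w\cdot k\le1\ \ \forall k\in\mathcal K\}.$$
The integer optimum exceeds this by at most $d$.

**Assumption 2.** At $n=\rho$ the maximizer $w$ is unique, and $0<w_i<1$ for some $i$.

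Uniqueness holds for all $\rho$ outside finitely many hyperplanes. The second condition says that some VMs with a positive price share machines.

Throughout, $\Lambda=\log r$. Positive constants $c,C$ depend only on $(\mathcal K,\lambda,f,\eta)$, and also on $b$ in Theorem 2. All statements are for sufficiently large $r$.

### 3.2 Lifetime Predictors

Let $V$ be a standard exponential variable, drawn independently for each VM. Then $-\log V$ is Gumbel noise.

**Definition 1.** For $\sigma,\varepsilon\in[0,1]$, the *$(\sigma,\varepsilon)$-predictor* reports
$$Z=\psi(L)-\log V,\qquad\text{where }\psi'(x)=\frac1{\sigma+\varepsilon x}.$$
If $\sigma=\varepsilon=0$, it reports $L$.

For $\varepsilon=0$ this amounts to observing $L-\sigma\log V$. For $\sigma=0$ it amounts to observing $LV^{-\varepsilon}$, which has the multiplicative noise of Weibull survival regression. The parameters $\sigma,\varepsilon,g$ may depend on $r$.

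**Definition 2.** A *$b$-class predictor* has thresholds $\infty=\vartheta_0>\vartheta_1>\dots>\vartheta_b=0$. It reports the index $j$ for which $L/V\in[\vartheta_j,\vartheta_{j-1})$.

The case $b=1$ gives no information.

### 3.3 Waste and the Hindsight Planner

Let $M(t)$ be the number of nonempty machines. Define
$$\mathrm{Waste}(\pi)=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\big[M(t)-\mathrm{LP}(N(t))\big]\,dt,$$
and let $W^\star$ be its infimum over policies for the given predictor.

The *hindsight planner* sees all arrivals and lifetimes, and minimizes $\int_0^TM(t)\,dt$ without migration. Let $R^\star$ be the analogue of $W^\star$ with the planner's cost in place of $\int_0^T\mathrm{LP}(N(t))\,dt$. This is the amount per unit time by which the planner overstates what an online policy can achieve.

## 4 Using Lifetimes in VM Allocation: An Example

This section is informal. Suppose that there is one VM type, each machine holds two VMs, and demand is constant.

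The load moves by about $W$ in time $W^2/r$. A policy with waste $W$ must follow these moves, so it closes about $r/W$ machines per unit time. If each closing machine is half empty for a time $s$, then $W\approx(r/W)s$, or
$$W\approx\sqrt{rs}.$$
The predictor determines $s$.

**No predictions.** After one VM leaves, its partner stays for a time of order one. So $s\approx1$ and $W\approx r^{1/2}$.

**Constant relative error.** The free slot can be refilled with shorter and shorter VMs as the machine nears its end. Each closing then uses a VM of lifetime about $s$, and these arrive at rate $rs$. Hence $rs\gtrsim r/W$, which gives $W\approx r^{1/3}$.

**Exact lifetimes.** A VM can wait for a partner that leaves within $s$ of it. The wait takes time $1/(rs)$ and is itself wasteful. The two losses balance at $s=r^{-1/2}$, which gives $W\approx r^{1/4}$.

## 5 The Deadline Ladder

The policy turns each signal into a number $B\in[0,\infty]$ that is meant to be an upper bound on the lifetime. Its parameters are a factor $\kappa\ge1$, powers of two $s\le a\le1$, and a cutoff $\theta_\tau\le\tau$ for each power of two $\tau\in[a,\frac14]$. We say that *finishing is on* if $s<a$. Put
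$$q(\ell)=\Lambda\big(g+\sqrt{r/\ell}\big),\qquad S(\ell)=\ell\,q(\ell).$$
The quantity $S(\ell)$ comfortably exceeds the movement of the load over a time $\ell$.

Let $\mathcal K^\star=\{k\in\mathcal K:w\cdot k=1\}$. Lemma 6 provides a positive vector $y^0$ and a matrix $G$ such that $y(n)=ry^0+G(n-r\rho)$ satisfies
$$\sum_{k\in\mathcal K^\star}k\,y_k(n)=n,\qquad\sum_{k\in\mathcal K^\star}y_k(n)=w\cdot n.\tag{2}$$
The policy tries to keep $y_k(N(t))$ machines of configuration $k$ open. Such a machine has $k_i$ *slots* reserved for type $i$.

### 5.1 Tracking the Load

Let $\ell_j=2^{-j}$ for $j=0,\dots,J$, where $\ell_J=s$. We call $j$ a *rung*. Put $q_j=q(\ell_j)$ and $\delta_j=\max(\ell_j,a)$. Let $A_j(t)$ be the average of $N$ over $[t-\ell_j,t]$, with $N=0$ at negative times, and let $A_{-1}=r\rho$. For $k\in\mathcal K^\star$ define
$$P_{jk}(t)=q_j\delta_j+\big[G\big(A_j(t)-A_{j-1}(t)\big)\big]_k,\qquad\varphi_{jk}(t)=t+P_{jk}(t)/q_j.$$

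**Temporary machines.** For each $j$, each $k\in\mathcal K^\star$ and each multiple $e\ge2$ of $1/q_j$, there is one machine with configuration $k$ and *deadline* $e$.

- It opens at the first time $u\in[e-\frac32\delta_j,\ e-\frac12\delta_j]$ with $\varphi_{jk}(u)\ge e$. If there is no such time, it opens at $e-\frac12\delta_j$.
- It closes at $z=e$ if finishing is off. Otherwise it closes at $z=e+a+U$, where $U$ is uniform on $[0,a]$ and independent of everything else.

A closed machine accepts no VMs.

**Permanent machines.** Let $\chi=\frac32a$ if finishing is on, and $\chi=0$ otherwise. For each $k\in\mathcal K^\star$ there are $\lceil ry_k^0-\sum_jq_j(\delta_j+\chi)\rceil$ machines that are always open. For each type there are also $\Delta=\lceil\kappa^2\Lambda^2S(s)\rceil$ permanent machines with a single slot of that type.

### 5.2 Filling the Slots

Divide time into *cells* of length $s$. Let $I(z)$ be the last cell that ends by time $z$.

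> **Algorithm 1: Deadline Ladder**
>
> *When a type-$i$ slot of an open temporary machine is created, or is vacated by a VM placed in step 3, at time $u$:*
>
> 1. If $e-u\ge4a$, the slot joins *backfill queue* $(i,\tau)$, where $\tau$ is the power of two with $4\tau\le e-u<8\tau$. If it is not served by time $u+\tau$, it is abandoned.
> 2. Otherwise the slot is *handed over*. If finishing is off, it stays empty. If finishing is on, it holds a *finishing request* for $I(z)$ during the next cell, and is abandoned if not served in that cell.
>
> *When a type-$i$ VM arrives at time $v$, give it a uniformly random tag, which is either one of the values $\tau$ or "finish". Then:*
>
> 3. If its tag is $\tau$, $B\le\theta_\tau$, and queue $(i,\tau)$ is nonempty, place it in the first slot of that queue.
> 4. If its tag is "finish" and a type-$i$ slot holds a request for the cell containing $v+B$, place it in such a slot.
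> 5. If it is still unplaced, use an empty permanent slot of type $i$. If there is none, give it a private machine.

## 6 Theoretical Guarantees

Assumptions 1 and 2 are in force throughout. Proofs are in Appendix B.

**Theorem 1.** Let demand follow (1), and put
$$\Psi=(\sigma r)^{1/2}+(\varepsilon r)^{1/3}+r^{1/4}+\sigma g+\frac{\varepsilon g^2}{r}+\frac g{\sqrt r}.$$
For the $(\sigma,\varepsilon)$-predictor, uniformly in $\sigma,\varepsilon\in[0,1]$ and $0\le g\le r^{1-\eta}$,
$$c\,\Psi/\Lambda\ \le\ W^\star\ \le\ \Lambda^{20}\,\Psi.$$

The last three terms of $\Psi$ are the cost of demand cycles. This cost is linear in the amplitude for additive errors, but quadratic for relative errors. We have not optimized the logarithms.

**Theorem 2.** Let $g=0$, fix $b\ge1$, and put $\alpha_b=\frac13+\frac234^{-b}$. Every $b$-class predictor has $W^\star\ge c\,r^{\alpha_b}$. For suitable thresholds depending on $r$, $W^\star\le\Lambda^{20}r^{\alpha_b}$.

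**Corollary 3.** In the setting of Theorem 1, $R^\star\le\Lambda^{20}\Psi$. If $\Psi\ge\Lambda^{22}(r^{1/4}+g/\sqrt r)$, then also $R^\star\ge c\,\Psi/\Lambda$. Both bounds of Theorem 2 hold for $R^\star$.

So whenever prediction error dominates, the same formulas measure the over-optimism of the hindsight planner.

Theorems 1 and 2 follow from two results about general predictors. The first says that a predictor is useful if it can certify enough short VMs at every time scale.

**Theorem 4.** Let the arrival rates be any deterministic functions with $|\lambda_i(t)-r\lambda_i|\le\lambda_ig$, where $g\le r^{1-\eta}$. Let $s\ge r^{-1/2}$ and $\Gamma=\kappa^3\Lambda^3$. Suppose that the following hold for every type $i$.

- **(V)** $\mathbb P_i(L>B)\le r^{-3}$.
- **(B)** The cutoffs $\theta_\tau$ are nondecreasing in $\tau$, and each satisfies $\mathbb P_i(B\le\theta_\tau)\ge\theta_\tau/\kappa$ and $r\theta_\tau^2\ge\Gamma S(\tau)$.
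- **(F)** If finishing is on, then $8s\le a\le\frac14$, $\theta_a=a$, and $\Gamma q(s)/r\le a\le s^2q(s)$. In that case also $\mathbb P_i(B\le6a,\ B-L>s)\le r^{-3}$, and $\mathbb P_i(B\in I)\ge s/\kappa$ for every interval $I\subseteq[a,6a]$ of length $s$.

Then the Deadline Ladder has waste at most $C\kappa^2\Lambda^3(gs+\sqrt{rs})$.

The policy uses the nominal load $r\rho$ and the bound $g$. It needs no forecast of the rate functions.

For the converse, suppose that $L$ has a conditional density given the type and the signal. Let $H$ be the corresponding hazard rate, evaluated at the actual lifetime, and put
$$p(s)=\max_i\mathbb P_i(H>1/s).$$
This measures the fraction of departures that could be anticipated to within a time $s$.

**Theorem 5.** Let demand follow (1). For any policy with finite waste, put $D=\mathrm{Waste}(\pi)+1$.

(a) For every predictor, including exact lifetimes, $D\ge c\,(r^{1/4}+g/\sqrt r)$.

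(b) If the conditional density exists, then for every $s\in(0,1]$,
$$D\ge c\,(gs+\sqrt{rs})\qquad\text{or}\qquad p(s)\ge c\,(g/r+1/D).$$

## 7 Conclusion

Under Assumptions 1 and 2, we found the optimal waste for the predictors of §3.2, up to logarithmic factors. The results suggest training lifetime predictors for relative accuracy, and spending class boundaries on short VMs.

The guarantees are asymptotic and have several limits. We do not treat loads with more than one optimal dual solution, or demand cycles whose amplitude is comparable to the load. For noise with bounded support, a VM's survival can reveal that it is about to leave, and our bounds need not match. Finally, Corollary 3 concerns the best online policy. It does not bound the regret of the particular policy obtained by imitating the hindsight planner.

## Appendix A: Table of Notation

| Symbol | Meaning |
|---|---|
| $r,\ g,\ \Lambda$ | System scale, demand amplitude, $\log r$ |
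| $N(t),\ M(t)$ | VM counts, number of nonempty machines |
| $w,\ \mathcal K^\star$ | Dual prices, configurations with $w\cdot k=1$ |
| $L,\ Z,\ B$ | Lifetime, signal, predicted upper bound |
| $q(\ell),\ S(\ell)$ | $\Lambda(g+\sqrt{r/\ell})$ and $\ell q(\ell)$ |
| $s,\ a$ | Finest time scale, handover scale |
| $e,\ z$ | Deadline and closing time of a temporary machine |
| $\theta_\tau,\ \kappa,\ \Gamma$ | Backfill cutoff, slack factor, $\kappa^3\Lambda^3$ |

## Appendix B: Proofs of Main Results

### B.1 The Linear Program

**Lemma 6.** There are $y^0>0$ and $G$ satisfying (2). Moreover, $\mathbb E[\mathrm{LP}(N(t))-w\cdot N(t)]\in[0,1]$ for all large $t$.

*Proof.* The dual feasible set is a polytope, so its unique maximizer $w$ stays optimal on a neighborhood of $\rho$. By downward closure, each $n$ in this neighborhood has an optimal primal solution with $\sum_kky_k=n$. By complementary slackness, that solution is supported on $\mathcal K^\star$. Hence $\rho$ lies in the interior of the cone generated by $\mathcal K^\star$.

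For small $\beta>0$, the vector $\rho-\beta\sum_{k\in\mathcal K^\star}k$ also lies in this cone. So $\rho=\sum_kky^0_k$ with every $y_k^0>0$. Let $G$ be a right inverse of the matrix with columns $\mathcal K^\star$. This gives the first identity in (2), and taking its inner product with $w$ gives the second.

Finally, $\mathrm{LP}(N)-w\cdot N$ lies in $[0,\|N\|_1]$, and vanishes when $N/r$ is in the neighborhood. For large $t$, the coordinates of $N(t)$ are Poisson with means $r\rho_i+O(g+1)$. Since $g=o(r)$, Poisson tail bounds give the claim. ∎

### B.2 Proof of Theorem 5

Call a VM *counted* if its type has $0<w_i<1$. Let $\gamma>0$ be the least value of $\min(w_i,1-w_i)$ over these types.

A machine is *alive* while it hosts a counted VM, and *dies* when its last counted VM leaves. The *deficit* of an alive machine is one minus the total price of its counted VMs. Let $X(t)$ be the total price of all counted VMs, and let $F(t)\ge0$ be the total deficit. The number of alive machines is then $X(t)+F(t)$.

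An alive machine hosts no VM of price one, and every machine hosts total price at most one. So $F\le M-w\cdot N$. By Lemma 6,
$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbb EF(t)\,dt\le D.\tag{3}$$
The *death rate* is the expected number of deaths in $[0,T]$ divided by $T$. Bounds on it are understood as $T\to\infty$.

**Lemma 7.** Either $D\ge c(g+\sqrt r)$, or the death rate is at least $c(g+r/D)$.

*Proof.* Fix $u\in[1/r,1]$ and let $Y_t=X(t)-X(t+u)$. This is the integral of a function bounded by one against a Poisson process.

Its variance $v$ is at least $cru$, because of the counted VMs that arrive in $(t,t+u]$ with $L\ge1$. Its fourth central moment is at most $3v^2+v\le Cv^2$. Hölder's inequality gives
$$\mathbb E|Y_t|\ge\tfrac12\mathbb E|Y_t-\mathbb EY_t|\ge c\sqrt{ru}.$$

Next, by (1), as $t\to\infty$,
$$\mathbb EX(t)=\text{const}+g(\beta_1\sin t-\beta_2\cos t)+o(1).$$
Here $\beta_2=\sum_iw_i\lambda_i\mathbb E_i[1-\cos L]>0$, with the sum over counted types. So the time average of $|\mathbb EY_t|$ is at least $cgu$, while the time average of $\mathbb EY_t$ is zero. It follows that the time average of $\mathbb E[Y_t^+]$ is at least $c_1(\sqrt{ru}+gu)$, for a constant $c_1\le1$.

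The number of deaths in $(t,t+u]$ is at least the fall in the number of alive machines, and is nonnegative. It is therefore at least $Y_t^+-F(t+u)$. By (3), the death rate is at least
$$\big(c_1(\sqrt{ru}+gu)-D\big)/u.$$

If $2D\le c_1(\sqrt r+g)$, choose $u\in[1/r,1]$ with $c_1(\sqrt{ru}+gu)=2D$. The last display then equals $\frac{c_1}2(\sqrt{r/u}+g)$, and $\sqrt{r/u}=r/\sqrt{ru}\ge c_1r/(2D)$. ∎

The first alternative of Lemma 7 implies both parts of Theorem 5, so assume the second.

**Part (a).** Put $x=r^{-1/2}$. Almost surely no two VMs depart together. Consider a death at time $t$, caused by the departure of a VM $v$. At least one of three cases holds.

1. *The lifetime of $v$ is less than $x$.* Such VMs arrive at rate at most $Crx$.

2. *The VM $v$ was the only counted VM on its machine throughout $(t-x,t)$.* This contributes at least $\gamma x$ to $\int F$, and the contributions of different deaths are disjoint. By (3), these deaths have rate at most $D/(\gamma x)$.

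3. *Another counted VM $v'$ shared the machine with $v$ and left in $(t-x,t)$.* Charge the death to whichever of $v,v'$ arrived later. Each VM is charged at most once.

In the third case, the charged VM was placed on an alive machine with room for it, so that machine had deficit at least $\gamma$. Its departure time is within $x$ of that of a counted resident.

Just before an arrival at time $u$, machines with deficit at least $\gamma$ host at most $CF(u-)$ VMs. The new lifetime is independent of their departure times and has density at most $\bar f$. So the probability of such a match is at most $CxF(u-)$, whatever the policy does. Integrating against the arrival rate, the third case has rate at most $CrxD$.

Adding the three cases gives $c(g+r/D)\le CD\sqrt r$, which proves (a).

**Part (b).** A death is the departure of a counted VM that is the only counted VM on its machine. There are at most $F(t)/\gamma$ such VMs at time $t$.

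Different VMs are independent. So, relative to the policy's observations, each present VM departs with intensity equal to its conditional hazard rate at its current age. Deaths at which this intensity is at most $1/s$ therefore have rate at most $D/(\gamma s)$. Every other death is caused by a VM with $H>1/s$, and these arrive at rate at most $Crp(s)$. Thus
$$c(g+r/D)\le D/(\gamma s)+Crp(s).\tag{4}$$
One of the two terms on the right is at least half of the left side. The first possibility gives $D\ge cgs$ and $D^2\ge crs$. The second gives $p(s)\ge c(g/r+1/D)$. ∎

For Theorem 2 we need a version that ignores a small set of well-predicted VMs.

**Lemma 8.** Let $g=0$ and $s\le1$. Let $\mathcal Z$ be a set of signals whose conditional hazard rates never exceed $1/s$, and suppose that $\mathbb P_i(Z\in\mathcal Z,\ L\ge1)\ge p_0>0$ for all $i$. Then, with $c$ depending also on $p_0$,
$$\mathrm{Waste}(\pi)+1+r\sum_i\lambda_i\mathbb E_i\big[L\,\mathbf 1\{Z\notin\mathcal Z\}\big]\ \ge\ c\sqrt{rs}.$$

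*Proof.* Repeat the argument, counting a VM only if its signal is also in $\mathcal Z$. This raises the total deficit by at most the number of present VMs with $Z\notin\mathcal Z$. So (3) holds with $D$ equal to the left side above. The variance bound in Lemma 7 holds by the assumption on $p_0$. Hence either $D\ge c\sqrt r$, or (4) holds without its last term. ∎

### B.3 Proof of Theorem 4

The function $q$ is decreasing, $S$ is increasing, $S(2\ell)\le2S(\ell)$, and $S(s)\ge\Lambda$. There are $O(\Lambda)$ rungs and $O(\Lambda)$ tags. A temporary machine is open for at most two time units.

Since $q_j\delta_j\le q(s)\le\Lambda(g+r^{3/4})$, the number of open temporary machines is always $o(r)$. For the same reason, the prescribed numbers of permanent machines are positive.

Fix a time $t$ that is large in terms of $r$. *With high probability* means with probability $1-O(r^{-2})$, uniformly in such $t$. We use the following Chernoff bounds, each of which fails with probability at most $r^{-10}$.

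- A Poisson variable, or a sum of independent indicators, with mean $\mu$ is within $C(\sqrt{\mu\Lambda}+\Lambda)$ of $\mu$.
- A sum of $n$ sequentially revealed indicators is at most $2np+C\Lambda$ if each has conditional probability at most $p$. It is at least $np/2-C\Lambda$ if each has conditional probability at least $p$.

To make a bound hold for all subintervals of $[t-10,t]$, we take a union bound over intervals with endpoints on a grid of mesh $r^{-2}$. All rates involved are $O(r)$, so rounding the endpoints costs $O(1)$.

By (V) and (F), with high probability every VM arriving in $[t-10,t]$ has $L\le B$. If finishing is on, those with $B\le6a$ also have $L\ge B-s$. We intersect all later events with this one.

**Lemma 9 (Tracking).** With high probability:

(i) for each $j,k$, at most $2q_j|Y|+1$ machines of rung $j$ and configuration $k$ open in any interval $Y\subseteq[t-6,t]$;

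(ii) excluding the $d\Delta$ single-slot machines, the number of open machines of configuration $k$ at time $t$ is $y_k(N(t))+O(\Lambda S(s))$.

*Proof.* The arrivals of type $i$ form a Poisson process, and so do the departures. On $[t-10,t]$ both have intensity $r\lambda_i+O(g+1)$. Apply the Chernoff bound to each separately. With high probability, for every $j$, the load $N$ oscillates by at most
$$C\big(g\ell_j+\sqrt{r\ell_j\Lambda}\big)=o(S(\ell_j))$$
on subintervals of length $2\ell_j$. Likewise $\|N-r\rho\|=o(S(1))$ on $[t-10,t]$.

Now $A_j'(u)=(N(u)-N(u-\ell_j))/\ell_j$ almost everywhere. So on $[t-8,t]$,
$$|P_{jk}-q_j\delta_j|\le q_j\delta_j/4,\qquad|P_{jk}'|\le q_j/2.$$
Thus $\varphi_{jk}$ increases with slope in $[\frac12,\frac32]$, and $\varphi_{jk}(u)-u\in[\frac34\delta_j,\frac54\delta_j]$. For $u\in[t-6,t]$, the machine with deadline $e$ has therefore opened by time $u$ exactly when $e\le\varphi_{jk}(u)$. This proves (i).

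It also shows that rung $j$ has $P_{jk}(t)+O(1)$ open machines of configuration $k$ with $e>t$.

If finishing is on, there are also open machines with $e\le t<z$. Their number over all rungs is a sum of independent indicators with mean $\chi\sum_jq_j+O(\Lambda)$. With high probability its deviation from the mean is $O(\Lambda\sqrt{aq(s)}+\Lambda)$. This is $O(\Lambda S(s))$, because $a\le s^2q(s)$.

Add the permanent machines. The sum over rungs telescopes to $ry_k^0+[G(A_J(t)-r\rho)]_k+O(\Lambda S(s))$. Since $\|A_J(t)-N(t)\|\le S(s)$, part (ii) follows. ∎

The next lemma shows that backfilled VMs do not leave in bursts. Put
$$R_\tau=\kappa^2\Lambda S(\tau)/\theta_\tau.$$

**Lemma 10 (Departures).** With high probability, for every queue $(i,\tau)$ and every interval $Y\subseteq[t-5,t]$, at most $C(R_\tau|Y|+\Lambda)$ VMs admitted through that queue depart from open machines during $Y$.

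*Proof.* Write $\theta=\theta_\tau$. Call a type-$i$ VM *eligible* if its tag is $\tau$ and $B\le\theta$. By (B), the lifetime of an eligible VM has density at most $\bar f\kappa/\theta$.

An eligible VM is admitted exactly when the queue is nonempty, which is determined before it arrives. Reveal each lifetime just after the VM is placed. The density bound then holds for each admitted VM, conditionally on everything revealed earlier.

First let $|Y|\le\theta$. The VMs to be counted have lifetimes at most $\theta$, so they were admitted during a fixed interval $Y'$ of length $2\theta$.

A slot served by this queue during $Y'$ has its deadline in a fixed interval of length at most $7\tau$. Its rung satisfies $\frac32\delta_j\ge4\tau$. Since $\tau\ge a$, this forces $\ell_j\ge\tau$ and $q_j\le q(\tau)$. So there are at most $C\Lambda S(\tau)$ such slots.

Call an admitted VM *long* if its lifetime is at least $\theta/(2\bar f\kappa)$. Each admitted VM is long with conditional probability at least $\frac12$. Each slot admits at most $4\bar f\kappa+1$ long VMs during $Y'$. By the lower Chernoff bound, the number of admissions during $Y'$ is at most $n=C\kappa\Lambda S(\tau)$, except with probability $r^{-10}$.

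Each of the first $n$ admitted VMs departs in $Y$ with conditional probability at most $\bar f\kappa|Y|/\theta$. The upper Chernoff bound now gives the claim.

For a longer interval, split it into pieces with lengths between $\theta/2$ and $\theta$. The additive terms are absorbed because $R_\tau\theta\ge\Lambda$. ∎

**Lemma 11 (Backfill).** With high probability, no slot is abandoned by a backfill queue during $[t-2,t]$, and each backfill queue holds at most $C\Lambda$ slots at time $t$.

*Proof.* A slot served by queue $(i,\tau)$ waits at most $\tau$, and is then occupied for at most $\tau$. When it is vacated, at least $2\tau$ remains before its deadline. So it next joins queue $(i,\tau)$ or $(i,\tau/2)$, or else $\tau=a$ and it is handed over.

Thus queue $(i,\tau)$ is fed only by departures of VMs admitted through $(i,\tau)$ or $(i,2\tau)$, and by openings on rungs with $\ell_j\ge\tau$. We have $R_{2\tau}\le2R_\tau$ and $\Lambda q(\tau)\le R_\tau$. By Lemmas 9 and 10, at most $C(R_\tau|Y|+\Lambda)$ slots join the queue in any $Y\subseteq[t-5,t]$.

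Eligible VMs arrive as a Poisson process of intensity at least $\nu=cr\theta_\tau/(\kappa\Lambda)$. With high probability, at least $\nu|Y|/2-C\Lambda$ of them arrive in each such $Y$. Condition (B) gives
$$R_\tau\le C\nu/\Lambda,\qquad\nu\tau\ge\nu\theta_\tau\ge c\Lambda^2.$$

Suppose the queue were nonempty throughout $(v-\tau,v)$ for some $v\in[t-2,t]$. It would serve at least $\nu\tau/2-C\Lambda$ slots in that interval, all of which joined during $[v-2\tau,v]$. But at most $C\nu\tau/\Lambda+C\Lambda$ slots joined then, a contradiction. In particular, no slot is abandoned during $[t-2,t]$.

If the queue is nonempty at time $t$, its current busy period $Y$ has length at most $\tau$. Every eligible arrival during $Y$ removes a slot. So the length of the queue is at most
$$C(R_\tau|Y|+\Lambda)-\nu|Y|/2+C\Lambda\le C'\Lambda.\qquad∎$$

**Lemma 12 (Empty slots).** With high probability, the open temporary machines have at most $C\kappa^2\Lambda S(s)$ empty slots at time $t$.

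*Proof.* By Lemma 11, at most $C\Lambda^2$ of the empty slots have not been handed over. If finishing is off, the others have deadlines in $[t,t+4s]$, so there are at most $C\Lambda S(s)$ of them.

Now let finishing be on. A handover is caused by an opening, or by the departure of a VM admitted through a queue $(i,a)$. Since $R_a=\kappa^2\Lambda q(a)\le\kappa^2\Lambda q(s)$, Lemmas 9 and 10 bound the number of handovers in any interval of length $s$ in $[t-3,t]$ by
$$m=C\kappa^2\Lambda S(s).$$
We show that no finishing request is abandoned during $[t-2,t]$.

*Demand.* Openings and backfill do not depend on the variables $U$, so neither do the handover times. Condition on everything except these variables. The target cells $I(z)$ are then independent across machines, and each takes any given value with probability at most $s/a$. A machine has boundedly many slots. So, with high probability, the handovers in any one cell create at most
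$$C(ms/a+\Lambda)\le C\Big(\frac{rs^2}{\kappa\Lambda^2}+\Lambda\Big)\tag{5}$$
requests for any one target. The inequality uses $a\ge\Gamma q(s)/r$.

*Supply.* A handover at time $u$ has $e-u\in[a/2,4a)$, so $z-u\in[\frac32a,6a)$. For every $v$ in the next cell, $I(z)-v\subseteq[a,6a]$, because $s\le a/8$.

Consider any cell $Y$ and target $I$ with $I-v\subseteq[a,6a]$ for all $v\in Y$. Count the type-$i$ VMs tagged "finish" that arrive at a time $v\in Y$ with $v+B\in I$. By (F), this count is Poisson with mean at least $crs^2/(\kappa\Lambda)$. Condition (F) also implies $rs^2\ge\Gamma$, so the mean is at least $c\Lambda^2$. With high probability, every such count is at least half its mean, and hence exceeds (5).

Each VM matches only one target, so all requests are served.

A slot that has been handed over and is empty at time $t$ is therefore of one of two kinds.

- It is still waiting. Then it was handed over after $t-2s$, and there are at most $2m$ such slots.
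- Its finishing VM has left. That VM had $v+B\ge z-2s$ and $L\ge B-s$, so $z\in[t,t+3s]$.

The number of machines with $z\in[t,t+3s]$ is a sum of independent indicators with mean $O(\Lambda S(s))$. A last Chernoff bound completes the proof. ∎

**Completing the proof.** Work on the events of Lemmas 9 and 12. By (2), the open machines have at least $N_i(t)+\Delta-C\Lambda S(s)$ slots of type $i$. At most $N_i(t)$ of these are occupied, and at most $C\kappa^2\Lambda S(s)$ are empty temporary slots. Since $\Delta\ge\kappa^2\Lambda^2S(s)$, some permanent slot of each type is empty.

There are three kinds of nonempty machines.

1. *Private machines.* An arrival at a large time finds no empty permanent slot with probability $O(r^{-2})$, independently of its own lifetime. So the long-run expected number of private machines is $O(r^{-1})$.

2. *Closed temporary machines.* A VM placed in step 3 or 4 with $L\le B$ leaves by the closing time. So each nonempty closed machine hosts a VM with $L>B$. The expected number of these is at most $Cr\max_i\mathbb E_i[L\mathbf 1\{L>B\}]$, which is $O(r^{-1/2})$ by (V) and Cauchy–Schwarz.

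3. *Open machines.* By Lemma 9 and (2), there are at most $w\cdot N(t)+C\Delta$ of them with high probability. There are always at most $Cr+d\Delta$.

Since $w\cdot N\le\mathrm{LP}(N)$, the waste is at most $C\Delta\le C'\kappa^2\Lambda^3(gs+\sqrt{rs})$. ∎

### B.4 Proof of Theorem 1

For exact lifetimes let $B=L$. Otherwise define $B$ by $\psi(B)=Z+\log(4\Lambda)$, with $B=0$ if there is no nonnegative solution.

**Lemma 13.** For the $(\sigma,\varepsilon)$-predictor:

(i) $\mathbb P_i(L>B)\le r^{-4}$, and $B\ge L$ whenever $V\le4\Lambda$.

(ii) If $V\ge1$, then $B-L\le4\Lambda(\sigma+\varepsilon L)$.

(iii) If $V\ge r^{-4}$, then $B-L\le5\Lambda(\sigma+\varepsilon B)$.

(iv) If $(\sigma,\varepsilon)\ne(0,0)$ and $V\le4\Lambda$, then $H\le C_0\Lambda/\min(1,\sigma+\varepsilon L)$, for a constant $C_0\ge1$.

*Proof.* The exact case is trivial. If $V>4\Lambda$, which has probability $r^{-4}$, then $B<L$. Otherwise $\psi(B)-\psi(L)=\log(4\Lambda/V)\ge0$. This gives (i), and we may assume $V\le4\Lambda$.

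Solving for $B$ gives
$$B-L=(\sigma+\varepsilon L)\,\frac{(4\Lambda/V)^\varepsilon-1}{\varepsilon},$$
read as a limit when $\varepsilon=0$. Since $(x^\varepsilon-1)/\varepsilon\le x$ for $x\ge1$, we obtain (ii). Concavity gives $\psi(B)-\psi(L)\ge(B-L)/(\sigma+\varepsilon B)$, which proves (iii).

For (iv), the conditional density of the lifetime at $x$ is proportional to $f_i(x)\,v(x)\exp(-v(x))$, where $v(x)=\exp(\psi(x)-Z)$. Note that $v(L)=V$. Let $y=\min(1,\sigma+\varepsilon L)/(4\Lambda)$. On $[L,L+y]$,
$$V\le v(x)\le V\exp\big(1/(4\Lambda)\big)\le V+2.$$
By Assumption 1, the conditional density on this interval is at least a constant times its value at $L$. Hence $H\le C/y$. ∎

**Lower bound.** Take any policy. Since $\Psi=o(r)$, we may assume $D\le r$. Theorem 5(a) gives the terms $r^{1/4}$ and $g/\sqrt r$, which settles the exact case. Otherwise, Lemma 13(iv) shows that for $s\le1/(C_0\Lambda)$,
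$$p(s)\le r^{-4}+\max_i\mathbb P_i(\sigma+\varepsilon L<C_0\Lambda s).$$

If $\sigma>0$, take $s=\sigma/(C_0\Lambda)$. Then $p(s)\le r^{-4}$, which excludes the second alternative of Theorem 5(b). Hence $D\ge c(\sigma g+\sqrt{\sigma r})/\Lambda$.

If $\varepsilon>0$, take $s=\beta\varepsilon(g/r+1/D)/(C_0\Lambda)$, for a small constant $\beta\le\frac12$. Then $p(s)\le r^{-4}+\bar f\beta(g/r+1/D)$, which again excludes the second alternative. Hence
$$D\ge c\,\frac{\varepsilon g^2}{r\Lambda},\qquad D^2\ge c\,\frac{\varepsilon r}{\Lambda D}.$$

Together these bounds give $D\ge c\Psi/\Lambda$. Since $\Psi\ge r^{1/4}$, the same holds for $\mathrm{Waste}(\pi)=D-1$ with a smaller constant.

**Upper bound.** Take $\kappa=\Lambda^2$, so that $\Gamma=\Lambda^9$, and take $\theta_\tau=\tau$. Condition (V) holds by Lemma 13(i). For $8\Lambda\sigma\le\tau\le1$, Lemma 13(ii) gives
$$\mathbb P_i(B\le\tau)\ge\mathbb P(V\ge1)\,\mathbb P_i\Big(L\le\frac\tau{10\Lambda}\Big)\ge\frac\tau\kappa.$$
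So (B) holds for every $\tau\ge\max(8\Lambda\sigma,\ \Gamma q(\tau)/r)$. Put
$$s_0=\sigma+\varepsilon g/r+\varepsilon^{2/3}r^{-1/3}+r^{-1/2}.$$
Let $s'$ be the least power of two that is at least $\Lambda^{12}s_0$. Let $a'$ be the least power of two that is at least $\Gamma q(s')/r$.

*Case $a'<8s'$.* Take $s=a=\min(8s',1)$, so that finishing is off. Every $\tau\in[a,\frac14]$ satisfies $\tau\ge8s'>a'\ge\Gamma q(\tau)/r$ and $\tau\ge8\Lambda\sigma$. Thus (B) holds.

*Case $a'\ge8s'$.* Take $s=s'$ and $a=a'$. Condition (B) holds because $a\ge\Gamma q(s)/r$ and $a\ge8s$. To check (F), note that
$$a\le2\Lambda^{10}\big(g/r+(rs)^{-1/2}\big)=o(1).$$
Also $rs^2\ge2\Gamma$, so $a\le s^2q(s)$.

Since $\varepsilon(rs_0)^{-1/2}\le\varepsilon^{2/3}r^{-1/3}$, we have $\varepsilon a\le2\Lambda^{10}s_0$. It follows that $s\ge10\Lambda(\sigma+6\varepsilon a)$. Lemma 13(iii) now gives $\mathbb P_i(B\le6a,\ B-L>s)\le r^{-4}$.

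Finally, let $I\subseteq[a,6a]$ have length $s$. If $L$ lies in the left half of $I$ and $1\le V\le4\Lambda$, then $B\in I$ by Lemma 13(i) and (ii). This event has probability at least $cs\ge s/\kappa$. So (F) holds.

In both cases, Theorem 4 bounds the waste by $C\Lambda^{19}(gs_0+\sqrt{rs_0})$. Expanding this expression gives the six terms of $\Psi$ and two more:
$$g\varepsilon^{2/3}r^{-1/3}=\Big(\frac{\varepsilon g^2}r\Big)^{1/2}\big((\varepsilon r)^{1/3}\big)^{1/2},\qquad\sqrt{\varepsilon g}=\Big(\frac{\varepsilon g^2}r\Big)^{1/4}\big((\varepsilon r)^{1/3}\big)^{3/4}.$$
Both are at most $\Psi$. Hence $W^\star\le\Lambda^{20}\Psi$. ∎

### B.5 Proof of Theorem 2

The exponents decrease in $j$, and satisfy $\alpha_1=\frac12$ and $\alpha_{j+1}=(1+\alpha_j)/4$.

**Lower bound.** Given $L=x$, class $j$ has probability
$$\pi_j(x)=\exp(-x/\vartheta_{j-1})-\exp(-x/\vartheta_j).$$
The function $\pi_j(x)\exp(x/\vartheta_{j-1})$ is nondecreasing. By Assumption 1, $f_i\pi_j$ therefore falls by at most a constant factor over a distance $\min(\vartheta_{j-1},1)$. So classes $1,\dots,j$ have conditional hazard rates at most $C/\min(\vartheta_{j-1},1)$.

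The remaining classes carry little load:
$$\mathbb E_i\big[L\,\mathbf 1\{L/V<\vartheta_j\}\big]=\mathbb E_i\big[L\exp(-L/\vartheta_j)\big]\le\bar f\vartheta_j^2.$$

Put $x_j=\sqrt{r\min(\vartheta_{j-1},1)}$, so that $x_1=\sqrt r$ and $x_{b+1}=0$. We claim that there are constants $c_0,C_1>0$ with
$$W^\star+1+C_1x_{j+1}^4/r\ge c_0x_j,\qquad j=1,\dots,b.\tag{6}$$
If $\vartheta_j\le1$, apply Lemma 8 to classes $1,\dots,j$, with $p_0=\min_i\mathbb P_i(L\ge1,\ V\le1)$. If $\vartheta_j>1$, then $x_{j+1}^4/r=r$ and (6) is immediate.

Define $\beta_1=1$ and $\beta_{j+1}=(c_0\beta_j/(2C_1))^{1/4}$. Suppose that
$$W^\star+1\le\tfrac{c_0}2\,r^{\alpha_b}\min_{j\le b}\beta_j.$$
Then (6) gives $x_j\ge\beta_jr^{\alpha_j}$ for all $j\le b+1$, by induction. This contradicts $x_{b+1}=0$.

**Upper bound.** Let $t_0=1$. For $1\le j<b$, put
$$t_j=\Lambda^{10}r^{2\alpha_{j+1}-1},\qquad\vartheta_j=\frac{t_j}{4\Lambda}.$$
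Give a VM of class $j$ the bound $B=4\Lambda\vartheta_{j-1}$. Then $L>B$ implies $V>4\Lambda$, so (V) holds. With $\kappa=\Lambda^2$,
$$\mathbb P_i(B\le t_j)=\mathbb P_i(L/V<\vartheta_j)\ge c\,\vartheta_j\ge t_j/\kappa\qquad(1\le j<b).$$

Let $s=a$ be the least power of two that is at least $t_{b-1}$. For $\tau\in[t_j,t_{j-1})$ take $\theta_\tau=t_j$. Then
$$r\theta_\tau^2=\Lambda^{20}r^{\alpha_j}\ge\Lambda^{10}\sqrt{rt_{j-1}}\ge\Gamma S(\tau),$$
so (B) holds. It is vacuous when $b=1$. Theorem 4 bounds the waste by $C\Lambda^7\sqrt{rs}\le\Lambda^{20}r^{\alpha_b}$. ∎

### B.6 Proof of Corollary 3

The planner's cost is at least $\int_0^T\mathrm{LP}(N(t))\,dt$. It is at most the cost of any online policy with exact lifetimes. Applying Theorem 1 with $\sigma=\varepsilon=0$ gives
$$W^\star-\Lambda^{20}\big(r^{1/4}+g/\sqrt r\big)\ \le\ R^\star\ \le\ W^\star.$$
The subtracted term is $o(\Psi/\Lambda)$ under the stated condition. In the setting of Theorem 2 it is $o(r^{\alpha_b})$, because $\alpha_b>\frac14$. ∎
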